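# The Oracle Complexity of Nonconvex-Linear Minimax Problems on Riemannian Manifolds of Given Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian alternating descent ascent (RADA) framework of Xu, Jiang, Liu, and So finds an $\varepsilon$-stationary point of a nonconvex-linear minimax problem on a manifold in $\mathcal O(\varepsilon^{-3})$ iterations. We determine how far this bound can be improved. Normalize the Lipschitz constants, the dual radius, and the initial gap to one, and leave the dimension unrestricted. For small $\varepsilon$, the worst-case oracle complexity over manifolds of reach at least $1/\kappa$, $\kappa\ge1$, is
$$\Theta\big(\min\{\sqrt\kappa\,\varepsilon^{-5/2},\ \varepsilon^{-3}\}\big).$$
The lower bound holds for randomized algorithms that know the manifold completely. In the hard instances the smooth term is linear, the coupling is the identity, and the only unknown is a convex set accessed by projections. The manifolds are constructed for this purpose and depend on $\varepsilon$ and $\kappa$. The upper bound is attained by the single-loop projected RADA iteration with a suitable constant proximal parameter. Thus $\varepsilon^{-3}$ is optimal among bounds that do not depend on the manifold, and its order can be improved exactly when the reach is much larger than $\varepsilon$.

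## 1. Introduction

We study the number of oracle calls needed to find an approximate stationary point of the nonconvex-linear (NC-L) minimax problem
$$\min_{x\in\mathcal M}\ \max_{y\in\mathcal E_2}\ \{F(x,y):=f(x)+\langle\mathcal A(x),y\rangle-h(y)\}.\tag{1.1}$$
Here $\mathcal E_1,\mathcal E_2$ are Euclidean spaces and $\mathcal M\subseteq\mathcal E_1$ is a smooth embedded submanifold that is closed as a set. The maps $f$ and $\mathcal A$ are continuously differentiable, and $h$ is proper, closed, and convex with compact domain.

Xu, Jiang, Liu, and So [18] proved that their RADA framework finds an $\varepsilon$-Riemannian-game-stationary ($\varepsilon$-RGS) point and an $\varepsilon$-Riemannian-optimization-stationary ($\varepsilon$-ROS) point in $\mathcal O(\varepsilon^{-3})$ iterations. One of their algorithms, RADA-PGD, uses the manifold only through nearest-point projections, and its stepsize contains no geometric constant. We ask whether an algorithm can gain by using the geometry, and by how much.

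### 1.1. Motivating Applications

We measure the geometry by the *reach* of $\mathcal M$, the distance below which nearest points on $\mathcal M$ are unique. Its reciprocal bounds the extrinsic curvature. Two examples show why this quantity matters.

1. **Sparse spectral clustering.** In the formulation of [18], $\mathcal M$ is a Grassmann manifold, $f$ is linear, $\mathcal A$ is the identity, and $h$ is the indicator function of a convex set. All nonconvexity comes from the manifold, which is known explicitly. Our hard instances have the same form, with a different manifold and a different convex set.

2. **Sparse generalized eigenvectors.** Here $\mathcal M=\{x\mid x^\top Bx=1\}$ with $B\succ0$. Its reach is $\sqrt{\lambda_{\min}(B)}/\lambda_{\max}(B)$, which depends on the data and can be smaller than the target accuracy.

### 1.2. Related Works

For smooth Euclidean nonconvex-concave problems, game stationarity can be reached in $\widetilde{\mathcal O}(\varepsilon^{-5/2})$ gradient evaluations [12, 13]. Pan, Zheng, and Li [14] proved that $\Theta(\varepsilon^{-5/2})$ is the deterministic complexity. Zhang, Xu, and So [19] attained this order in a single loop, as did Li et al. [11] for a class of nonconvex composite problems. Both single-loop methods use dual momentum and a moving primal center. The $\Omega(\varepsilon^{-3})$ bounds in [14, 17] concern the gradient of a Moreau envelope, which is a different criterion from ROS.

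On manifolds, the order $\varepsilon^{-3}$ is also attained by smoothing [1] and augmented Lagrangian [7] methods. Chen, Deng, and Wang [5] obtained it for general concave dual objectives and Moreau stationarity, with constants depending on the reach. Si, Deng, and Huang [15] obtained $\mathcal O(\varepsilon^{-2})$ under a compatibility condition between the manifold and the regularizer. We know of no earlier tight bound in terms of the reach.

The Euclidean minimax lower bounds hide a nonconvex function behind a local oracle. Turning that function into a manifold by taking its graph does not transfer those bounds, since projection onto the graph is a global operation. The closest result in oracle model is [21], which proves an $\Omega(\varepsilon^{-2})$ bound for a known quadratic objective over a convex set accessed by projections. Table 1 compares the settings.

**Table 1.** Bounds for game or KKT stationarity.

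| Source | Setting | Bound |
|---|---|---|
| [18] | problem (1.1), fixed manifold | $\mathcal O(\varepsilon^{-3})$ |
| [5] | concave dual objective, fixed compact manifold | $\mathcal O(\varepsilon^{-3})$ |
| [14] | Euclidean, unknown smooth objective, deterministic | $\Theta(\varepsilon^{-5/2})$ |
| This paper | problem (1.1), reach at least $1/\kappa$, randomized | $\Theta(\min\{\sqrt\kappa\,\varepsilon^{-5/2},\varepsilon^{-3}\})$ |

Our proofs borrow several ideas. The lower bound uses a chain of smooth gates as in Carmon et al. [4], lengthens it by linear inner chains as in [10, 20], and hides information from a proximal oracle by a small threshold as in Woodworth and Srebro [16]. The iteration in the upper bound has the predictor-corrector form of Chen and Teboulle [6]. Its analysis combines dual damping [9], monotonicity of a residual (compare [3]), and a potential that adds a squared residual to a saddle function, an idea going back to Brayton and Moser [2].

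### 1.3. Our Contributions

We use separate tolerances $\varepsilon$ and $\delta$ for the primal and dual residuals, so that $\delta=\varepsilon$ is the ROS criterion. Define
$$Q_\kappa(\varepsilon,\delta):=\frac1{\varepsilon^2}\min\Big\{\sqrt{\frac\kappa\delta},\ \frac1\delta\Big\}.\tag{1.2}$$
The following results hold under the normalization of Section 2, for $\kappa\ge1$ and $\varepsilon^2\le\delta\le\delta_0$, where $\delta_0$ is an absolute constant.

- We show that the RADA-PGD iteration, with a constant proximal parameter and a stepsize shortened by a constant factor, needs $\mathcal O(Q_\kappa)$ iterations (Theorem 3.1). It uses no momentum, primal center, or inner loop. The analysis in [18] requires summable proximal parameters, and any fixed summable schedule can need $\Omega(\varepsilon^{-3})$ iterations even on a line (Section 5.2).

- We prove that every randomized algorithm needs $\Omega(Q_\kappa)$ proximal calls in the worst case, in dimension polynomial in $1/\varepsilon$ (Theorem 4.1). Everything except $h$ may be known, and polynomially many calls may be made in parallel. Better retractions, higher derivatives, and global optimization over $\mathcal M$ therefore cannot improve the order.

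- We deduce that the complexity is $\Theta(\varepsilon^{-2}\delta^{-1})$ if either the reach or the size of $\nabla f$ is unrestricted (Corollary 5.1). The bound $\Theta(Q_\kappa)$ also holds over compact manifolds when the output must lie in a prescribed sublevel set (Proposition 5.1).

### 1.4. Organization

Section 2 defines the problem class and the oracle model. Sections 3 and 4 prove the upper and lower bounds. Section 5 relates them to the results of [18], and Section 6 concludes.

## 2. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and use Euclidean and operator norms. The tangent and normal spaces of $\mathcal M$ at $x$ are $\mathrm T_x\mathcal M$ and $\mathrm N_x\mathcal M$. The Riemannian gradient $\operatorname{grad}_xF$ is the tangential part of $\nabla_xF$. We set $\Phi(x):=\max_yF(x,y)$ and denote the initial point by $x_1$.

By Federer [8, Theorem 4.18], the reach of $\mathcal M$ is at least $1/\kappa$ if and only if
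$$\operatorname{dist}(x'-x,\mathrm T_x\mathcal M)\le\frac\kappa2\|x'-x\|^2\qquad\forall\,x,x'\in\mathcal M.\tag{2.1}$$

**Assumption 2.1.** On $\operatorname{conv}\mathcal M$, the maps $\nabla f$ and $\nabla\mathcal A$ are $1$-Lipschitz and $\|\nabla\mathcal A\|\le1$. The domain of $h$ lies in the unit ball, and $\Phi(x_1)-\inf_{\mathcal M}\Phi\le1$.

**Assumption 2.2.** The reach of $\mathcal M$ is at least $1/\kappa$, where $1\le\kappa<\infty$, and $\|\nabla f\|\le1$ on $\mathcal M$.

Let $\mathcal P_\kappa$ be the class of instances, in all dimensions, that satisfy both assumptions. Let $\mathcal P_\infty$ be the class defined by Assumption 2.1 alone.

**Definition 2.1.** A point $x\in\mathcal M$ is *$(\varepsilon,\delta)$-stationary* if some $y\in\operatorname{dom}h$ satisfies
$$\|\operatorname{grad}_xF(x,y)\|\le\varepsilon,\qquad\operatorname{dist}(\mathcal A(x),\partial h(y))\le\delta.\tag{2.2}$$

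Since $p\in\partial h(y)$ is equivalent to $y\in\partial h^*(p)$, the $(\varepsilon,\varepsilon)$-stationary points are exactly the $\varepsilon$-ROS points of [18].

An $\varepsilon$-RGS pair satisfies the first inequality in (2.2) and $\|y-y'\|\le\gamma\varepsilon$, where $y'=\operatorname{prox}_{\gamma h}(y+\gamma\mathcal A(x))$. We require $0<\gamma\le1$. Some bound on $\gamma$ is needed, as the second condition is automatic for $\gamma\ge2/\varepsilon$. By nonexpansiveness of the proximal map, (2.2) with $\delta=\varepsilon$ implies that $(x,y)$ is $\varepsilon$-RGS. Conversely, if $(x,y)$ is $\varepsilon$-RGS, then $y'$ certifies that $x$ is $(2\varepsilon,\varepsilon)$-stationary. Our bounds thus apply to both notions.

An *oracle call* returns one of the following at arguments chosen by the algorithm: $(f(x),\nabla f(x))$, $\mathcal A(x)$, $\nabla\mathcal A(x)^\top y$, a nearest point on $\mathcal M$, or $\operatorname{prox}_{\gamma h}(q)$ with any $\gamma>0$. The *complexity* of a class is the least number of calls with which some randomized algorithm returns an $(\varepsilon,\delta)$-stationary point with probability at least $1/2$ on every instance.

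## 3. RADA-PGD with a Constant Proximal Parameter

In this section, $\kappa\in[1,\infty]$ and $0<\varepsilon^2\le\delta\le1$.

### 3.1. The Algorithm

Set
$$\lambda=\frac\delta2,\qquad\sigma=\max\Big\{\lambda,\sqrt{\frac\lambda{32\kappa}}\Big\},\qquad\beta=\sigma-\lambda,\qquad\zeta=\frac\sigma6.\tag{3.1}$$
Then $\sigma\le1/2$, and $\beta=0$ when $\kappa=\infty$. As in [18], define the value function
$$\Phi_k(x):=\max_y\Big\{F(x,y)-\frac\lambda2\|y\|^2-\frac\beta2\|y-y_k\|^2\Big\}.$$
The maximizer is $\hat y_k(x)=\operatorname{prox}_{h/\sigma}((\mathcal A(x)+\beta y_k)/\sigma)$, and $\nabla\Phi_k(x)=\nabla_xF(x,\hat y_k(x))$. On $\operatorname{conv}\mathcal M$, the map $\hat y_k$ is $(1/\sigma)$-Lipschitz. Hence $\nabla\Phi_k$ is Lipschitz there with constant
$$2+1/\sigma\le1/(2\zeta).\tag{3.2}$$

**Algorithm 1.** Set $y_1=\operatorname{prox}_{h/\lambda}(\mathcal A(x_1)/\lambda)$. For $k=1,2,\dots$:

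1. Choose $x_{k+1}\in\operatorname{proj}_{\mathcal M}(x_k-\zeta\nabla\Phi_k(x_k))$ and set $y_{k+1}=\hat y_k(x_{k+1})$.
2. Set $d_k=x_{k+1}-x_k$, $e_k=y_{k+1}-y_k$, and $r_{k+1}=\nabla\Phi_k(x_{k+1})-\nabla\Phi_k(x_k)-d_k/\zeta$.
3. If $\|r_{k+1}\|\le\varepsilon$ and $\beta\|e_k\|\le\lambda$, return $(x_{k+1},y_{k+1})$.

Step 1 is the RADA-PGD iteration with one primal step, and each iteration makes $\mathcal O(1)$ oracle calls.

To interpret the stopping test, put $\xi_{k+1}=-d_k/\zeta-\nabla\Phi_k(x_k)$ and $h_\lambda=h+\frac\lambda2\|\cdot\|^2$. Also put $\xi_1=0$, $e_0=0$, and $r_1=\nabla_xF(x_1,y_1)$. The optimality conditions of the two updates give, for all $k\ge1$,
$$\xi_k\in\mathrm N_{x_k}\mathcal M,\qquad r_k=\nabla_xF(x_k,y_k)+\xi_k,\qquad\mathcal A(x_k)-\beta e_{k-1}\in\partial h_\lambda(y_k).\tag{3.3}$$
Since $\|y_k\|\le1$, the returned pair satisfies (2.2).

### 3.2. Iteration Complexity

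We begin with an estimate that uses no geometry.

**Lemma 3.1.** Under Assumption 2.1,
$$\Phi_{k+1}(x_{k+1})\le\Phi_k(x_k)-\frac1{4\zeta}\|d_k\|^2+\beta\|e_k\|^2.$$

*Proof.* Comparing $x_{k+1}$ with $x_k$ in the projection gives $\langle\nabla\Phi_k(x_k),d_k\rangle\le-\|d_k\|^2/(2\zeta)$. By (3.2), we get $\Phi_k(x_{k+1})\le\Phi_k(x_k)-\|d_k\|^2/(4\zeta)$.

Let $g=F(x_{k+1},\cdot)-\frac\lambda2\|\cdot\|^2$. By (3.3), $\beta e_k$ is a supergradient of $g$ at $y_{k+1}$. Therefore
$$\Phi_{k+1}(x_{k+1})\le g(y_{k+1})+\frac\beta2\|e_k\|^2=\Phi_k(x_{k+1}) +\beta\|e_k\|^2.\qquad\square$$

In [18], the increase caused by moving $y_k$ is bounded by a multiple of $\beta$, which is why summability is needed. We instead offset it by the decrease of the residual
$$S_k:=\zeta\|r_k\|^2+\beta\|e_{k-1}\|^2.$$

**Lemma 3.2.** Under Assumptions 2.1 and 2.2,
$$S_{k+1}\le S_k-\lambda\|e_k\|^2+12\kappa\|d_k\|^2.$$

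*Proof.* Write $d=d_k$, $A=\nabla\mathcal A(x_k)$, $u=\hat y_k(x_k)$, $v=u-y_k$, and $w=y_{k+1}-u$. Then $e_k=v+w$ and $\mathcal A(x_k)-\beta v\in\partial h_\lambda(u)$.

Add the strong convexity inequalities for $h_\lambda$ along the cycle $y_k\to u\to y_{k+1}\to y_k$, using (3.3). This gives
$$\langle\mathcal A(x_{k+1})-\mathcal A(x_k),e_k\rangle\ge\beta\big(\|e_k\|^2-\langle e_{k-1},v\rangle-\langle v,w\rangle\big)+\frac\lambda2\big(\|w\|^2+\|e_k\|^2\big).$$
Twice the expression multiplying $\beta$ equals $\|e_k\|^2-\|e_{k-1}\|^2+\|w\|^2+\|v-e_{k-1}\|^2$. Moreover, $\|\mathcal A(x_{k+1})-\mathcal A(x_k)-Ad\|\le\|d\|^2/2$ and $\|e_k\|\le2$. Hence
$$2\langle Ad,e_k\rangle\ge\beta\big(\|e_k\|^2-\|e_{k-1}\|^2\big)+\sigma\|w\|^2+\lambda\|e_k\|^2-2\|d\|^2.\tag{3.4}$$

Next, $\zeta\|\xi_{k+1}\|$ is the distance from $x_k-\zeta\nabla\Phi_k(x_k)$ to $\mathcal M$. Thus $\|\xi_{k+1}\|\le\|\nabla\Phi_k(x_k)\|\le2$, and likewise $\|\xi_k\|\le2$. Applying (2.1) at both points gives $\langle\xi_k-\xi_{k+1},d\rangle\le2\kappa\|d\|^2$. Since $\xi_k-\xi_{k+1}=r_k+d/\zeta+A^\top v$ and $2\langle r_k,d\rangle\ge-\zeta\|r_k\|^2-\|d\|^2/\zeta$, we obtain
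$$\frac{\|d\|^2}\zeta\le\zeta\|r_k\|^2-2\langle Ad,v\rangle+4\kappa\|d\|^2.\tag{3.5}$$

Finally, $r_{k+1}=-d/\zeta+A^\top w+q$, where $q=\nabla_xF(x_{k+1},y_{k+1})-\nabla_xF(x_k,y_{k+1})$ has norm at most $2\|d\|$. Expanding the square and using $2\zeta\le\sigma$ and $8\zeta\le2$ yields
$$\zeta\|r_{k+1}\|^2\le\frac{\|d\|^2}\zeta-2\langle Ad,w\rangle+\sigma\|w\|^2+6\|d\|^2.\tag{3.6}$$
Substitute (3.5) and then (3.4) into (3.6). The terms in $\|w\|^2$ cancel, and $4\kappa+8\le12\kappa$. $\square$

Combining the two lemmas gives the upper bound.

**Theorem 3.1.** Let $\kappa\in[1,\infty]$ and $0<\varepsilon^2\le\delta\le1$. On every instance in $\mathcal P_\kappa$, Algorithm 1 stops within $1+2592\,Q_\kappa(\varepsilon,\delta)$ iterations. Its output $x$ is $(\varepsilon,\delta)$-stationary and satisfies $\Phi(x)\le\Phi(x_1)+2$.

*Proof.* Let $V_k=\Phi_k(x_k)+(2\beta/\lambda)S_k$. If $\beta>0$, then $\sigma^2=\lambda/(32\kappa)$, so $24\kappa\beta/\lambda\le1/(8\zeta)$. The two lemmas give
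$$V_k-V_{k+1}\ge\frac{\|d_k\|^2}{8\zeta}+\beta\|e_k\|^2.\tag{3.7}$$
If $\beta=0$, then (3.7) follows from Lemma 3.1 alone.

Suppose the test fails at iteration $k$. By (3.2), $\|r_{k+1}\|\le3\|d_k\|/(2\zeta)$. So if $\|r_{k+1}\|>\varepsilon$, the right side of (3.7) is at least $\sigma\varepsilon^2/108$. If instead $\beta\|e_k\|>\lambda$, then $\beta>0$ and
$$\beta\|e_k\|^2\ge\lambda^2/\sigma=16\kappa\delta\sigma\ge\sigma\varepsilon^2.$$

We have $V_k\ge\Phi(x_k)-\lambda/2-2\beta\ge\Phi(x_k)-1$. Also $V_1\le\Phi(x_1)+8\beta\zeta/\lambda\le\Phi(x_1)+1$, since $\|r_1\|\le2$ whenever $\beta>0$. The total decrease of $V_k$ is thus at most $3$, and the test fails at most $324/(\sigma\varepsilon^2)\le2592\,Q_\kappa$ times. The bound on $\Phi(x)$ follows from $V_{k+1}\le V_1$. $\square$

## 4. A Matching Lower Bound

We construct a known manifold and a convex set that encodes a random sequence of labels. Each projection onto the set reveals at most one new label, whereas every stationary point reveals the last one.

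Two difficulties shape the construction. First, the manifold must not depend on the labels, so it contains a copy of each gate for every possible label. Second, the tolerance $\delta$ allows a stationary point to misplace many gates at once. We therefore pass the signal along the chain through partial derivatives, which do not depend on the gates being correctly placed. To keep the gradient bounded, we divide the chain into stages and activate one stage at a time.

Throughout this section, $C$ denotes an absolute constant that may change from line to line.

### 4.1. A Function That Does Not Depend on the Labels

Fix a $C^\infty$ function $\theta$ that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\theta'>0$ on $(0,1)$. Define the gates
$$E_0(a,b)=a^2\theta(a-1)-\theta(a)(2+\arctan b),\qquad E(a,b)=E_0(a,b)+\arctan b-b.$$
Direct differentiation gives three properties.

- **(E1)** Both functions have bounded Hessians. The value and gradient of $E$ vanish at $(0,0)$, and those of $E_0$ vanish at every $(0,b)$.
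- **(E2)** If $\partial_aE=\partial_aE_0$ is positive at $(a,b)$, then $a>1$. In that case $\partial_bE=-1$ and $\partial_bE_0=-1/(1+b^2)$.
- **(E3)** We have $-1\le\partial_bE\le0$ everywhere, and $a\,\partial_aE\ge2a^2-C$ for $a\ge0$.

Fix positive integers $J,m,D$. The variable $z$ consists of blocks $a_{j,i},b_{j,i}\in\mathbb R^D$ for $j\in[J]$ and $i\in[m]$. The variable $X$ consists of *registers* $X_j\in\mathbb R^D$ for $j\in[J]$. We call $j$ the *stage*, and we call the index $l\in[D]$ of an entry such as $X_j(l)$ its *label*. Let $z_{-j}$ be $z$ with stage $j$ removed. For $j\in[J]$ and $l\in[D]$, define
$$\begin{aligned}U_{j,l}(z,X)={}&-\frac{b_{j,1}(l)}{\sqrt m}+\frac1m\sum_{i=1}^{m-1}\sum_{l'=1}^DE\big(\sqrt m\,a_{j,i}(l'),\sqrt m\,b_{j,i+1}(l')\big)\\&+\sum_{l'=1}^DE_0\big(a_{j,m}(l'),X_j(l')\big)+\|z_{-j}\|^2.\end{aligned}$$
The gates act on disjoint pairs of coordinates. By (E1), $U_{j,l}(0,X)=0$ and
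$$\|\nabla^2U_{j,l}\|\le C,\qquad\|\nabla U_{j,l}\|\le C(1+\|z\|),\qquad|U_{j,l}|\le C(1+\|z\|)^2.\tag{4.1}$$

The last large register entry selects the active function. List the pairs $(j,l)\in[J-1]\times[D]$ lexicographically as $\nu=1,\dots,\bar\nu$. For the $\nu$-th pair $(j,l)$, set
$$o_\nu=\theta(X_j(l)-4)^2,\qquad U_\nu=U_{j+1,l},\qquad W_\nu=(1-o_\nu)W_{\nu-1}+o_\nu U_\nu,$$
starting from $W_0=U_{1,1}$. Then $W:=W_{\bar\nu}$ is a convex combination of the $U_{j,l}$ with weights that depend only on $X$.

A *labeling* is an array $l_{j,i}\in[D]$, for $j\in[J]$ and $0\le i\le m$, with $l_{1,0}=1$ and $l_{j+1,0}=l_{j,m}$. It determines the following vectors, whose unlisted entries are zero:

- the *wire* $w_{j,i}$, with ones at $b_{j,i}(l_{j,i-1})$ and $a_{j,i}(l_{j,i})$;
- the vector $u_j$, with a one at $X_j(l_{j,m})$.

Let $\mathcal K$ be the convex cone generated by these vectors.

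**Lemma 4.1.**

(i) On $\{\|z\|\le R\}$, the quantities $|W|$, $\|\nabla W\|$, and $\|\nabla^2W\|$ are bounded by a constant depending only on $R$.

(ii) There is an absolute constant $R_0\ge1$ such that, for every labeling, $\langle\nabla_zW,z\rangle\ge3\|z\|$ whenever $\operatorname{dist}((z,X),\mathcal K)\le1$ and $\|z\|\ge R_0$.

*Proof.* (i) Each $|W_\nu|$ is bounded by (4.1). Let primes denote derivatives along a line with unit direction. Then
$$\begin{aligned}W_\nu'&=(1-o_\nu)W_{\nu-1}'+o_\nu U_\nu'+o_\nu'(U_\nu-W_{\nu-1}),\\W_\nu''&=(1-o_\nu)W_{\nu-1}''+o_\nu U_\nu''+2o_\nu'(U_\nu'-W_{\nu-1}')+o_\nu''(U_\nu-W_{\nu-1}).\end{aligned}$$
Fix $\mu\le\bar\nu$ and put $\Pi_\nu=\prod_{\nu<\nu'\le\mu}(1-o_{\nu'})$, so that $\Pi_0+\sum_{\nu=1}^\mu\Pi_\nu o_\nu=1$. Unroll either recursion up to $\mu$. Its first two terms produce a convex combination of derivatives of the $U_{j,l}$, and its remaining terms are summed with weights $\Pi_\nu$.

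Let $t_\nu$ be the component of the direction along the register entry belonging to $\nu$. Then $|o_\nu'|\le C\sqrt{o_\nu}\,|t_\nu|$ and $|o_\nu''|\le Ct_\nu^2$. By the Cauchy–Schwarz inequality,
$$\sum_\nu\Pi_\nu|o_\nu'|\le C\Big(\sum_\nu\Pi_\nu o_\nu\Big)^{1/2}\le C,\qquad\sum_\nu\Pi_\nu|o_\nu''|\le C.$$
This bounds all $W_\mu'$, and then all $W_\mu''$.

(ii) Choose $\bar z=\sum s_{j,i}w_{j,i}$ with $s_{j,i}\ge0$ and $\|z-\bar z\|\le1$. Then $\|\bar z\|^2=2\sum s_{j,i}^2$. For each $i$, only the gate of $U_{j,l}$ with label $l_{j,i}$ can have a nonzero $z$-argument at $\bar z$. Thus (E3) gives
$$\langle\nabla_zU_{j,l}(\bar z,X),\bar z\rangle\ge\sum_{i=1}^m\Big(2s_{j,i}^2-\frac{s_{j,i}}{\sqrt m}\Big)-C+2\|\bar z_{-j}\|^2\ge\|\bar z\|^2-\|\bar z\|-C.$$
By (4.1), $\langle\nabla_zU_{j,l}(z,X),z\rangle\ge\|z\|^2-C(1+\|z\|)$. The same bound holds for the convex combination $W$, which proves the claim. $\square$

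Choose an absolute constant $B_1\ge3$ with $|W|\le B_1$ on $\{\|z\|\le R_0+1\}$. Put $\vartheta=\theta(\|z\|-R_0)$ and
$$H(z,X)=(1-\vartheta)W(z,X)+\vartheta B_1\|z\|.$$
By Lemma 4.1(i), there is an absolute constant $C_H$ that bounds $-H$, $\|\nabla H\|$, and $\|\nabla^2H\|$ from above everywhere. Let $\chi(t)=\theta((t-1)/6)$, and choose an absolute constant $B_2$ with $B_2\chi'\ge2(C_H+1)$ on $[2,6]$. Our function is
$$\Psi(z,X)=H(z,X)-B_2\sum_{j=1}^J\chi(\|X_j\|).$$
It is $C^\infty$, vanishes at the origin, and does not depend on the labeling. For an absolute constant $C_0\ge1$,
$$\Psi\ge-C_0J,\qquad\|\nabla_z\Psi\|\le C_0,\qquad\|\nabla_X\Psi\|\le C_0\sqrt J,\qquad\|\nabla^2\Psi\|\le C_0.\tag{4.2}$$

**Lemma 4.2.** Fix a labeling, and suppose that $(z,X)$ satisfies

(a) $\operatorname{dist}((z,X),\mathcal K)\le1$;

(b) $\langle\nabla_z\Psi,z\rangle\le1+\|z\|$;

(c) $\langle\nabla\Psi,w_{j,i}\rangle>-1/\sqrt m$ and $\langle\nabla\Psi,u_j\rangle>-1/5$ for all $j,i$.

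Then $l_{J,m}$ is the label of the unique largest entry of $X_J$.

*Proof.* If $\|z\|\ge R_0$, then Lemma 4.1(ii) and the choice of $B_1$ give
$$\langle\nabla_z\Psi,z\rangle=(1-\vartheta)\langle\nabla_zW,z\rangle+\vartheta B_1\|z\|+\theta'(\|z\|-R_0)\|z\|(B_1\|z\|-W)\ge3\|z\|.$$
This contradicts (b). Hence $H=W$ near $(z,X)$.

Write $X_j^\circ=X_j(l_{j,m})$. By (a), the other entries of $X_j$ form a vector of norm at most $1$, and $\|X_j\|\le1$ if $X_j^\circ\le0$. It follows that the derivative of $\chi(\|X_j\|)$ along $u_j$ is nonnegative. If $X_j^\circ\in[2,5]$, then $\|X_j\|\in[2,6]$ and $X_j^\circ/\|X_j\|\ge1/2$. This gives $\langle\nabla\Psi,u_j\rangle\le-1$, contradicting (c). Thus, for each $j$,
$$-1\le X_j^\circ<2\qquad\text{or}\qquad X_j^\circ>5.$$
In particular, every $o_\nu$ is identically $0$ or identically $1$ near $X$.

Suppose that $X_J^\circ<2$. Let $j$ be the least index such that $X_{j'}^\circ<2$ for all $j'\ge j$. Then $W=U_{j,l_{j,0}}$ near $(z,X)$. We claim that
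$$\frac{\partial\Psi}{\partial b_{j,i}(l_{j,i-1})}=-\frac1{\sqrt m},\qquad\frac{\partial\Psi}{\partial a_{j,i}(l_{j,i})}>0\qquad\text{for all }i\in[m].$$
The equality holds for $i=1$ by the definition of $U_{j,l_{j,0}}$. For each $i$, the equality and (c) imply the inequality. For $i<m$, the inequality and (E2) imply the equality for $i+1$. This proves the claim.

Applying (E2) to the last gate now gives
$$\langle\nabla\Psi,u_j\rangle\le-\frac1{1+(X_j^\circ)^2}<-\frac15,$$
contradicting (c). Hence $X_J^\circ>5$, while all other entries of $X_J$ are at most $1$. $\square$

### 4.2. The Hard Instances

Let $1\le\kappa<\infty$ and $0<\varepsilon^2\le\delta\le\delta_0:=3200^{-2}C_0^{-3}$. Set
$$\omega=(3200C_0)^2\delta,\qquad J=\Big\lfloor\frac1{C_0\omega}\Big\rfloor,\qquad n=\Big\lceil\frac1{\sqrt{\kappa\omega}}\Big\rceil,$$
$$\rho_1=16C_0n\omega,\qquad\rho_2=32C_0\sqrt\omega,\qquad m=\Big\lfloor\Big(\frac\omega{10\rho_1\varepsilon}\Big)^2\Big\rfloor.$$
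Then $J\ge1$ and $n\le2/\sqrt\omega$. Consequently,
$$\rho_1\le\rho_2,\qquad\varepsilon\rho_2/\omega\le1/100,\qquad n\varepsilon\le1/1600,\qquad m\ge100.\tag{4.3}$$
Put $N=Jm(n+1)$. Since $n\omega\le\omega+\sqrt{\omega/\kappa}$, there is an absolute constant $c>0$ with
$$N\ge\frac1{Cn\omega\varepsilon^2}\ge c\,Q_\kappa(\varepsilon,\delta).\tag{4.4}$$
The number $D$ of labels will be chosen last.

**The manifold.** For each $(j,i)$, add $2n$ relay blocks $p_1,p_1',\dots,p_n,p_n'\in\mathbb R^D$, with $(j,i)$ suppressed in the notation. Let $\mathcal E$ be the space of all $x=(z,p,X)$, and let $\mathcal L$ be the subspace on which $p_t=p_t'$ for every relay. Define
$$\psi(x)=\omega\,\Psi(z/\rho_1,X/\rho_2).$$
By (4.2),
$$\psi\ge-1,\qquad\|\nabla_z\psi\|\le\frac1{16n},\qquad\|\nabla_X\psi\|\le\frac1{32},\qquad\|\nabla^2\psi\|\le\frac\kappa{256}.\tag{4.5}$$
For a parameter $G\ge1$, take $\mathcal E_1=\mathcal E_2=\mathcal E\times\mathbb R$ and
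$$\mathcal M=\{(x,\psi(x)/G)\mid x\in\mathcal L\},\qquad f(x,t)=Gt,\qquad\mathcal A=\text{identity}.$$
The initial point is the origin. Taylor's formula and (2.1) show that $\mathcal M$ has reach at least $G/\kappa$.

**The convex set.** Group the blocks belonging to $(j,i)$ into $n+1$ *links*,
$$(b_{j,i},p_1),\ (p_1',p_2),\ \dots,\ (p_n',a_{j,i}).$$
Number all links $1,\dots,N$, ordered first by $(j,i)$ and then as displayed.

Let $\pi=(\pi_1,\dots,\pi_N)\in[D]^N$ and $\pi_0=1$. The vector $v_k\in\mathcal E$ has two nonzero entries: one at label $\pi_{k-1}$ of the first block of link $k$, and one at label $\pi_k$ of its second block. Such an entry equals $n^{-1/2}$ in a relay block and $1$ otherwise.

The sequence $\pi$ induces the labeling $l_{j,i}=\pi_{((j-1)m+i)(n+1)}$, for which $l_{J,m}=\pi_N$. Let $\hat w_{j,i}$ be the sum of the $n+1$ vectors $v_k$ belonging to $(j,i)$. It lies in $\mathcal L$, has norm $2$, and has $z$-component $w_{j,i}$.

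The set $\mathcal V=\{v_k/\|v_k\|\}_{k\in[N]}\cup\{u_j\}_{j\in[J]}$ is orthonormal. With $\eta=\varepsilon/\sqrt{N+J}$, define
$$\mathcal Y_\pi=\{y\in\mathcal E\mid\|y\|\le1,\ \langle y,v\rangle\le\eta\ \ \forall v\in\mathcal V\},$$
and let $h$ be the indicator function of $\mathcal Y_\pi\times\{0\}$.

Since $\mathcal Y_\pi$ contains the ball of radius $\eta$, we have $\Phi(x,\psi(x)/G)\ge-1+\eta\|x\|$. Also $\Phi(0)=0$. Thus Assumption 2.1 holds, and the sublevel sets of $\Phi$ on $\mathcal M$ are compact, as assumed in [18].

Suppose that $(x,\psi(x)/G)$ is $(\varepsilon,\delta)$-stationary with multiplier $(y,0)$. For $v\in\mathcal L$, the tangent vector $(v,\langle\nabla\psi(x),v\rangle/G)$ has norm at most $\sqrt2\|v\|$. Hence (2.2) implies
$$|\langle\nabla\psi(x)+y,v\rangle|\le2\varepsilon\|v\|\qquad\forall v\in\mathcal L,\tag{4.6}$$
$$\langle y'-y,x\rangle\le2\delta\qquad\forall y'\in\mathcal Y_\pi.\tag{4.7}$$
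These are the only consequences of stationarity that we use.

**Lemma 4.3.** If $x=(z,p,X)\in\mathcal L$ and $y\in\mathcal Y_\pi$ satisfy (4.6) and (4.7), then $\pi_N$ is the label of the unique largest entry of $X_J$.

*Proof.* We verify the hypotheses of Lemma 4.2 at $(z/\rho_1,X/\rho_2)$. Let $\mathcal C$ be the cone generated by $\mathcal V$, and let $y_0=\eta\sum_{v\in\mathcal V}v$. Then $\|y_0\|=\varepsilon$ and
$$\langle y,v\rangle\le\langle y_0,v\rangle\le\varepsilon\|v\|\qquad\forall v\in\mathcal C.\tag{4.8}$$

*Condition (a).* Let $q=\operatorname{proj}_{\mathcal C}(x)$ and $\tau=\|x-q\|$. For a given $(j,i)$, let $s_0,\dots,s_n\ge0$ be the coefficients of its link vectors $v_k$ in $q$. They contribute
$$\Delta^2=\frac1{2n}\sum_{t=1}^n(s_t-s_{t-1})^2$$
to $\operatorname{dist}(q,\mathcal L)^2$, which is at most $\tau^2$. By Cauchy–Schwarz, $(s_t-s_0)^2\le2n^2\Delta^2$. Replacing every $s_t$ by $s_0$ therefore moves $q$ by a vector of squared norm at most $8n^2\Delta^2$.

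Doing so for all $(j,i)$ produces a nonnegative combination $\bar x=(\bar z,\bar p,\bar X)$ of the $\hat w_{j,i}$ and $u_j$. It satisfies
$$\bar x\in\mathcal C\cap\mathcal L,\qquad\|x-\bar x\|\le4n\tau,\qquad\|X-\bar X\|\le\tau.$$

Assume $\tau>0$. The unit vector $g=(x-q)/\tau$ lies in the polar cone of $\mathcal C$, and $\langle g,x\rangle=\tau$. Hence $y_0+(1-\varepsilon)g\in\mathcal Y_\pi$. From (4.7) and (4.8),
$$\langle y,x-\bar x\rangle\ge(1-\varepsilon)\tau+\langle y_0,x-\bar x\rangle-2\delta\ge(1-5n\varepsilon)\tau-2\delta.$$
From (4.5) and (4.6),
$$\langle y,x-\bar x\rangle\le\Big(\frac14+\frac1{32}+8n\varepsilon\Big)\tau.$$
Together with (4.3), these give $\tau\le4\delta$. Thus, in all cases, $\|x-\bar x\|\le16n\delta\le\rho_1\le\rho_2$, which proves (a).

*Condition (b).* Let $x^\flat=(z,p,0)\in\mathcal L$. Setting the $(z,p)$-components of $y$ to zero keeps it in $\mathcal Y_\pi$, so (4.7) gives $\langle y,x^\flat\rangle\ge-2\delta$. Since $\|\bar p\|=\|\bar z\|$ and $\|x-\bar x\|\le\rho_1$, we have $\|x^\flat\|\le3(\rho_1+\|z\|)$. Using (4.6) and (4.3),
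$$\langle\nabla_z\Psi,z/\rho_1\rangle=\frac{\langle\nabla\psi(x),x^\flat\rangle}\omega\le\frac{2\delta}\omega+\frac{6\varepsilon\rho_1}\omega\big(1+\|z/\rho_1\|\big)\le1+\|z/\rho_1\|.$$

*Condition (c).* Both $\hat w_{j,i}$ and $u_j$ lie in $\mathcal C\cap\mathcal L$. By (4.6) and (4.8),
$$\langle\nabla\Psi,w_{j,i}\rangle\ge-\frac{6\varepsilon\rho_1}\omega>-\frac1{\sqrt m},\qquad\langle\nabla\Psi,u_j\rangle\ge-\frac{3\varepsilon\rho_2}\omega>-\frac15.\qquad\square$$

### 4.3. Oracle Complexity

For every $\gamma>0$, a call to $\operatorname{prox}_{\gamma h}$ is a projection onto $\mathcal Y_\pi$. We allow these calls to be made in *rounds*. All queries of a round are chosen before any of them is answered.

**Theorem 4.1.** There are absolute constants $c,\delta_0>0$ with the following property. Let $\kappa,G\in[1,\infty)$, let $0<\varepsilon^2\le\delta\le\delta_0$, and let $P$ be a positive integer. There is a finite family of instances satisfying Assumption 2.1, of dimension polynomial in $P$ and $1/\varepsilon$, such that:

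(i) The instances share the initial point, a manifold of reach at least $G/\kappa$, a linear $f$ with $\|\nabla f\|=G$, and the identity map $\mathcal A$. Each $h$ is the indicator function of a compact convex set.

(ii) Suppose a randomized algorithm knows the family and uses fewer than $c\,Q_\kappa(\varepsilon,\delta)$ rounds of at most $P$ proximal calls each. Then, on some member of the family, it returns an $(\varepsilon,\delta)$-stationary point with probability at most $1/10$.

*Proof.* Use the instances of Section 4.2 with $D=\lceil10PN/\eta^2\rceil$. Their dimension is $(2N+J)D+1$, and $N\le C\varepsilon^{-4}$. Part (i) has already been checked.

Draw $\pi$ uniformly from $[D]^N$ and fix the algorithm's random seed. By (4.4), there are at most $N-1$ rounds.

Assign *level* $k$ to $v_k/\|v_k\|$ and level $jm(n+1)$ to $u_j$. A vector of level $k$ is determined by $\pi_{k-1}$ and $\pi_k$. Each vector in $\mathcal V$ is supported on its own group of coordinates, a link or a register, and these groups do not depend on $\pi$. Let $\mathcal Y^k\supseteq\mathcal Y_\pi$ be the unit ball intersected with the constraints of level at most $k$.

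Consider a modified run in which round $k$ is answered by projecting onto $\mathcal Y^k$. A query $q$ in round $k$ of this run depends only on $\pi_1,\dots,\pi_{k-1}$. Let $y$ be its answer, and let the subscript $>$ denote restriction to the groups of level greater than $k$. The set $\mathcal Y^k$ is invariant under orthogonal transformations of these coordinates. Hence
$$y_>=\alpha q_>\qquad\text{for some }\alpha\ge0\text{ with }\alpha\|q_>\|\le1.$$
If $y\notin\mathcal Y_\pi$, it follows that $q_>\ne0$ and that $\langle q,v\rangle>\eta\|q_>\|$ for some $v\in\mathcal V$ of level greater than $k$.

For each such $v$, the quantity $\langle q,v\rangle^2$ is at most the sum of the squared entries of $q$ on the support of $v$. The labels of that support are uniform and independent of $\pi_1,\dots,\pi_{k-1}$. Therefore
$$\mathbb E\Big[\sum_{\operatorname{level}(v)>k}\langle q,v\rangle^2\ \Big|\ \pi_1,\dots,\pi_{k-1}\Big]\le\frac{\|q_>\|^2}D.$$
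By Markov's inequality, $y\notin\mathcal Y_\pi$ has probability at most $1/(\eta^2D)$.

If every answer of the modified run lies in $\mathcal Y_\pi$, then every answer is also the projection onto $\mathcal Y_\pi$, and the modified and true runs coincide. The output of the modified run is independent of $\pi_N$. By Lemma 4.3, it is stationary with probability at most $1/D$. The true run thus succeeds with probability at most
$$\frac{P(N-1)}{\eta^2D}+\frac1D\le\frac1{10}.$$
Averaging over the seed gives a sequence $\pi$ for which (ii) holds. $\square$

## 5. Connections with Existing Bounds

### 5.1. When the Order $\varepsilon^{-3}$ Is Optimal

The upper and lower bounds match throughout the range of $\kappa$.

**Corollary 5.1.** Let $0<\varepsilon^2\le\delta\le\delta_0$. For every $\kappa\in[1,\infty]$, the complexity of $\mathcal P_\kappa$ is $\Theta(Q_\kappa(\varepsilon,\delta))$, with absolute constants. If either of the two bounds in Assumption 2.2 is dropped, the complexity is $\Theta(\varepsilon^{-2}\delta^{-1})$.

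*Proof.* For finite $\kappa$, combine Theorem 3.1 with Theorem 4.1 for $G=P=1$. For the remaining claims, the upper bound is Theorem 3.1 with $\kappa=\infty$. The lower bound is Theorem 4.1 with $\kappa=1/\delta$. There $G=1$ gives $\|\nabla f\|=1$, and $G=1/\delta$ gives reach at least $1$. $\square$

For $\varepsilon$-ROS points, and for $\varepsilon$-RGS pairs with $\gamma\le1$, the complexity is therefore $\Theta(\min\{\sqrt\kappa\,\varepsilon^{-5/2},\varepsilon^{-3}\})$. Every exponent between $5/2$ and $3$ occurs: reach $\varepsilon^s$ with $0\le s\le1$ gives the exponent $(5+s)/2$.

The manifolds of Section 4 are not compact. They can be closed up if the output is required to have a moderate objective value.

**Proposition 5.1.** Let $1\le\kappa<\infty$ and $0<\varepsilon^2\le\delta\le\delta_0$. Over the instances in $\mathcal P_\kappa$ with compact $\mathcal M$, the complexity of finding an $(\varepsilon,\delta)$-stationary point with objective value at most $\Phi(x_1)+2$ is $\Theta(Q_\kappa(\varepsilon,\delta))$.

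*Proof.* The upper bound is Theorem 3.1. For the lower bound, take $G=1$ and $\varrho=100/\varepsilon^2$, and replace $\mathcal M$ by $T(\mathcal S)$, where
$$\mathcal S=\{(x,t)\in\mathcal L\times\mathbb R\mid\|x\|^2+(t-\varrho)^2=\varrho^2\},\qquad T(x,t)=(x,t+\psi(x)).$$
By (4.5), $\|\nabla T-I\|\le1/8$. A chord of $\mathcal S$ of length $s$ has normal component $s^2/(2\varrho)$ at either endpoint. Its image has length at least $7s/8$ and lies within $(9/(16\varrho)+\kappa/512)s^2$ of the corresponding tangent space of $T(\mathcal S)$. Thus (2.1) holds. The initial gap is still at most $1$, because $t\ge0$ on $\mathcal S$.

If $\Phi(T(x,t))\le2$, then $t\le3$. Near such a point, $T(\mathcal S)$ is the graph over $\mathcal L$ of $\psi+\phi$, where $\phi(x)=\varrho-\sqrt{\varrho^2-\|x\|^2}$ and
$$\|\nabla\phi(x)\|\le\frac{\sqrt{6\varrho}}{\varrho-3}\le\frac\varepsilon2.$$
Since $\sqrt2+1/2<2$, stationarity still implies (4.6), and (4.7) is unchanged. Lemma 4.3 and the proof of Theorem 4.1 now apply as before. $\square$

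### 5.2. The Cost of a Summable Schedule

The improvement in Theorem 3.1 requires the new choice of parameters. To see this, let $\varepsilon\le1/2$, $\mathcal M=\mathbb R$, and $\mathcal A(x)=x$. Let $h$ be the indicator function of $[0,1]$, and let
$$f'(x)=\max\big\{-1,\ 2\varepsilon+\min\{0,\ x+1/(4\varepsilon)\}\big\}.$$
With $x_1=0$, this instance belongs to $\mathcal P_1$. No point $x\ge-1/(4\varepsilon)$ is $\varepsilon$-ROS, since $\nabla_xF(x,y)\ge2\varepsilon$ there for every $y\in[0,1]$.

Run RADA-PGD as in [18] from $y_1=0$, with $\lambda=\varepsilon/2$ and at most $\overline T$ primal steps per iteration. The dual iterates stay at zero, and the stepsize in iteration $k$ is at most $\lambda+\beta_k$. Each primal step taken in $[-1/(4\varepsilon),0]$ therefore has length at most $2\varepsilon(\lambda+\beta_k)$. Leaving this interval takes at least
$$\frac1{4\overline T\varepsilon^3}-\frac2\varepsilon\sum_{k\ge1}\beta_k$$
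iterations. This is $\Omega(\varepsilon^{-3})$ when $\overline T$ and $\sum_k\beta_k$ are bounded independently of $\varepsilon$.

## 6. Concluding Remarks

We determined the worst-case oracle complexity of the normalized Riemannian NC-L minimax problem as a function of the reach and the two tolerances, for $\kappa\ge1$ and $\varepsilon^2\le\delta\le\delta_0$. The cost grows like the square root of the reciprocal reach until the reach falls to the dual tolerance, and then it stops growing. The projected RADA iteration is optimal throughout this range once its proximal parameter is matched to the reach.

The lower bound is a worst-case statement over manifolds and convex sets in high dimension. It does not determine the complexity on any particular standard manifold, or for a known regularizer such as the $\ell_1$-norm. Algorithm 1 also needs a lower bound on the reach in order to improve on $\varepsilon^{-3}$. It would be useful to remove that requirement, and to learn which manifolds of small reach arising in applications admit faster methods.
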